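# Cycles and Chaos in Markov Clustering via Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov Cluster algorithm (MCL) partitions a graph by alternately squaring a stochastic matrix and raising its entries to a power $r>1$. A conjecture going back to its introduction in 2000 asserts that this process converges on every undirected weighted graph.

We disprove the conjecture for every $r>1$, including the default $r=2$. On one fixed vertex set, symmetric positive semidefinite inputs give cycles of every length and positive topological entropy. A vertex can move almost all of its flow into and out of a fixed set, following any prescribed binary sequence without two adjacent ones.

We read inflation as a KL-regularized policy update, which preserves detailed balance and changes the potential through a partition function. The counterexample makes this change act with a delay. Conversely, for integer $r$, we prove that MCL converges whenever the potential stays constant, and hence on every vertex-transitive graph.

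## 1 Introduction

MCL (van Dongen, 2000) is a standard method for clustering networks and underlies widely used tools for grouping proteins and genes (Enright et al., 2002; Li et al., 2003). It starts from the random walk on a graph. Each round consists of *expansion*, which squares the transition matrix, and *inflation*, which takes entrywise powers and renormalizes. On directed graphs the process can cycle, as a directed triangle shows. On undirected graphs it settles quickly in practice, and it is conjectured to converge for every symmetric input (van Dongen, 2000; Enright et al., 2002).

In this paper we refute the conjecture in its weakest form, which asks only that the matrices obtained after complete rounds have a limit. Our starting point is an observation of Tan and Hong (2025) about language models. When a reversible kernel is tilted by a potential-based reward, it remains reversible, and its log partition function becomes part of the new potential. Inflation is a tilt with the same property. Moreover, duplicating vertices lets us add a potential-based reward of our choice to every round.

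We then separate two regimes. If the potential is constant and $r$ is an integer, MCL is an ascent method and converges (Theorem 4.2). If the potential may move, a suitable reward makes the partition function at one vertex respond to an edge weight from many rounds earlier. This delayed feedback produces periodic and chaotic orbits (Theorem 5.1).

## 2 Related Works

**Markov clustering.** Van Dongen (2000, 2008) proved local quadratic convergence near the matrices fixed by both expansion and inflation. He showed that the process preserves reversibility, respects Kronecker products, and preserves diagonal similarity to a positive semidefinite matrix when $r$ is an integer. He also found *flip-flop* states, at which inflation undoes expansion. For $r=2$, one example is the triangle with loop weights $4$ and edge weights $1$. Flip-flop states are fixed by a complete round, so they count as convergent here. We know of no earlier symmetric input for which the complete rounds fail to converge.

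**Tilted kernels and their dynamics.** Proposition 3.1 is the detailed-balance computation of Tan and Hong (2025), stated for any reward whose antisymmetric part is a potential difference. Using a model's own log-probability as its reward is called sharpening by Huang et al. (2025). Section 4 uses the ascent property of nonlinear power methods (Boyd, 1974; Journée et al., 2010). Section 5 uses two established techniques: passing to a max-plus limit (Tokihiro et al., 1996), and continuing symbolic orbits from a singular limit (Aubry and Abramovici, 1990).

## 3 Preliminary

Let $W_0$ be a symmetric nonnegative matrix with no zero row, indexed by a finite set $\mathcal S$. Let $M_0$ be its row normalization. For $r>1$, the MCL process is
$$
M_{k+1}(x,y)=\frac{M_k^2(x,y)^r}{Z_k(x)},\qquad Z_k(x)=\sum_y M_k^2(x,y)^r .
$$
We study this process in exact arithmetic, without pruning. The conjecture says that $\lim_k M_k$ always exists.

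Given a reference kernel $P$, a reward $R$ and $\kappa>0$, the distribution maximizing $\mathbb E\,R(x,\cdot)-\kappa\,\mathrm{KL}(\,\cdot\,\|P(x,\cdot))$ is
$$
P^*(x,y)=P(x,y)\,e^{R(x,y)/\kappa}/Z(x),
$$
where $Z(x)$ normalizes the row.

**Proposition 3.1.** *Suppose that $P$ satisfies detailed balance with respect to $e^{-V}$, and that $R(x,y)-R(y,x)=\varphi(y)-\varphi(x)$ on its support. Then $P^*$ satisfies detailed balance with potential $V-\varphi/\kappa-\log Z$.*

*Proof.* On the support of $P$,
$$
\log\frac{P^*(x,y)}{P^*(y,x)}=V(x)-V(y)+\frac{\varphi(y)-\varphi(x)}{\kappa}-\log Z(x)+\log Z(y).\qquad\square
$$

Inflation is the case $P=M_k^2$, $R=\log P$ and $\kappa=1/(r-1)$. Here $\varphi=-V_k$, so the potential evolves by
$$
V_{k+1}=rV_k-\log Z_k .
$$
Take $e^{-V_0}$ to be the vector of row sums of $W_0$. The weights $W_k(x,y)=e^{-V_k(x)}M_k(x,y)$ are then symmetric, and
$$
W_{k+1}(x,y)=\Big(\sum_z W_k(x,z)\,e^{V_k(z)}\,W_k(z,y)\Big)^r,\qquad e^{-V_k(z)}=\sum_y W_k(z,y). \tag{1}
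$$
Conversely, the row normalizations of any solution of (1) form an MCL orbit.

## 4 Behavior under a Constant Potential

**Assumption 4.1.** The exponent $r\ge2$ is an integer, and there is a positive vector $\pi$ with $e^{-V_k}\propto\pi$ for all large $k$.

Every periodic orbit with integer $r$ and a fixed stationary distribution satisfies this assumption. The next theorem shows that such an orbit must be a fixed point.

We use Theorem 2.9 of Attouch et al. (2013) in the following form. Let $\Phi$ be proper, lower semicontinuous and semialgebraic, and continuous on its closed domain. A bounded sequence $(X_k)$ in that domain converges if, for some $c,C>0$,
$$
\Phi(X_{k+1})+c\|X_{k+1}-X_k\|^2\le\Phi(X_k),\qquad 
\operatorname{dist}(0,\partial\Phi(X_{k+1}))\le C\|X_{k+1}-X_k\|. \tag{2}
$$

**Theorem 4.2 (Convergence).** *Under Assumption 4.1, $M_k$ converges.*

*Proof.* Put $\Pi=\operatorname{diag}\pi$ and $p=1+1/r$. On symmetric matrices use the inner product $\langle X,Y\rangle=\sum X_{xy}Y_{xy}/(\pi_x\pi_y)$, and define
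$$
F(X)=\tfrac13\operatorname{tr}\big[(\Pi^{-1}X)^3\big],\qquad G(X)=\sum_{x,y}\frac{|X_{xy}|^p}{p\,\pi_x\pi_y}.
$$
Then $\nabla F(X)=X\Pi^{-1}X$. For nonnegative $X$, the matrix $\nabla G(X)$ has entries $X_{xy}^{1/r}$.

Let $X_k$ be the positive multiple of $W_k$ with $G(X_k)=1$, and put $\Delta_k=X_{k+1}-X_k$. For large $k$, equation (1) says
$$
\nabla F(X_k)=\lambda_k\nabla G(X_{k+1}),\qquad \lambda_k>0. \tag{3}
$$
The $\lambda_k$ are bounded away from zero, because $\nabla F$ does not vanish on the compact set $\{G=1\}$.

By the Schur product theorem, $X_k$ is positive semidefinite for $k\ge1$. For positive semidefinite $S$ and $S'$,
$$
\operatorname{tr}S'^3-\operatorname{tr}S^3-3\operatorname{tr}\big[S^2(S'-S)\big]=\operatorname{tr}\big[(S'-S)^2(S'+2S)\big]\ge0 .
$$
Applying this to $\Pi^{-1/2}X_k\Pi^{-1/2}$ and its successor gives
$$
F(X_{k+1})-F(X_k)\ge\langle\nabla F(X_k),\Delta_k\rangle=\lambda_k\langle\nabla G(X_{k+1}),\Delta_k\rangle\ge c\|\Delta_k\|^2 .
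$$
The last step uses $G(X_k)=G(X_{k+1})$ and the strong convexity of $G$ on bounded sets, which holds since $1<p<2$.

Let $\Phi=-F$ on $\{G\le1\}$ and $\Phi=+\infty$ elsewhere. We have proved the first inequality of (2). By (3), $\nabla F(X_k)-\nabla F(X_{k+1})\in\partial\Phi(X_{k+1})$, which gives the second. Hence $X_k$ converges. Its limit is nonzero and has row sums proportional to $\pi$, so $M_k$ converges. $\square$

### 4.1 The Case of Vertex-Transitive Graphs

**Corollary 4.3.** *For integer $r\ge2$, MCL converges on every vertex-transitive weighted undirected graph.*

*Proof.* Recursion (1) preserves every automorphism of $W_0$, so each $V_k$ is constant on $\mathcal S$. $\square$

## 5 Behavior under a Moving Potential

Let $\Omega$ be the set of sequences $\omega\in\{0,1\}^{\mathbb Z}$ with no two adjacent ones.

**Theorem 5.1 (Failure of convergence).** *Let $r>1$ and $0<\varepsilon<1/2$. There are a finite set $\mathcal S$, a vertex $v$ and a subset $U\subset\mathcal S$ with the following property. For every $\omega\in\Omega$, some symmetric positive semidefinite matrix $W_0$ with positive entries satisfies*
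$$
|M_k(v,U)-\omega_k|\le\varepsilon\qquad\text{for all }k\ge0 .
$$
*If $\omega$ has least period $p$, then so does $(M_k)$. The entries of all the $W_k$ lie in one compact subinterval of $(0,\infty)$, independent of $\omega$.*

The construction uses classes of vertices numbered $0,\dots,L$. The weight between classes $0$ and $2$ can be renewed through class $0$ or through class $1$, and $\omega$ records which route dominates. This weight is then passed along a chain of classes, one step per round. After $n=L-3$ rounds it reaches a class large enough to determine the potential of class $0$.

### 5.1 Rewards from Class Sizes

Take classes $C_0,\dots,C_L$ of sizes $m_0,\dots,m_L$. Let $W_k(x,y)=e^{X_{ij}(k)}$ for all $x\in C_i$ and $y\in C_j$, including $x=y$, where $X_{ij}=X_{ji}$. Recursion (1) preserves this form.

The induced kernel on classes obeys $\bar M_{k+1}(i,j)\propto\bar M_k^2(i,j)^r\,m_j^{1-r}$. In the language of Proposition 3.1, the sizes add the potential-based reward $\log m_i-\log m_j$.

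For a sequence $f$ on $\mathbb Z$, write
$$
(\sigma f)(k)=f(k+1)/r .
$$
All sequence norms below are supremum norms. The operators $\sigma$, $1-\sigma$ and $2-\sigma$ are invertible on $\ell^\infty(\mathbb Z)$. Recursion (1) becomes
$$
\sigma X_{ij}=\log\sum_l m_l\,e^{X_{il}+X_{lj}-P_l},\qquad P_l=\log\sum_j m_j\,e^{X_{lj}}, \tag{4}
$$
where $-P_l$ is the potential of class $l$.

### 5.2 A Zero-Temperature View

When $m_l\approx e^{N\mu_l}$ and $X\approx Na$ with $N$ large, the leading part of (4) is
$$
\sigma a_{ij}=\max_l\,(a_{il}+a_{lj}+\chi_l),\qquad \chi_l=\mu_l-\max_j\,(a_{lj}+\mu_j). \tag{5}
$$
We first solve (5) with prescribed maximizers. Put $L=n+3$, with $n$ chosen below. For $i\le j$, the index selected in the first maximum at time $k$ is
$$
\ell_k(i,j)=\begin{cases}
i & \text{if } i=j,\\
0 & \text{if } (i,j)=(0,1),\\
1-\omega_k & \text{if } (i,j)=(0,2),\\
j & \text{if } i=j-1\ge1,\\
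j-1 & \text{if } j\ge3 \text{ and } i\le j-2 .
\end{cases}
$$
The index selected in the second maximum is $\theta(l)=L-1$ for $l\le L-2$, and $\theta(L-1)=\theta(L)=L$.

The feedback loop reduces to the following linear system.

**Lemma 5.2.** *Let $s=r/(r-1)$ and $r^n\ge12s$. For all $\omega\in\Omega$ and $f,g\in\ell^\infty(\mathbb Z)$, the system*
$$
\alpha=\begin{cases}\sigma\beta+f & \text{at times with }\omega_k=0,\\ \beta-\sigma\beta+\sigma\alpha+f & \text{at times with }\omega_k=1,\end{cases}
\qquad \beta=\sigma^n(2-\sigma)\alpha+g \tag{6}
$$
*has a unique bounded solution. It satisfies $\|\alpha\|\le2s(\|f\|+2\|g\|)$ and $\|\beta-g\|\le3r^{-n}\|\alpha\|$.*

*Proof.* For fixed $\beta$, the first equation is a contraction in $\alpha$ with ratio $1/r$. Its solution is linear in $(\beta,f)$ and satisfies $\|\alpha\|\le s(2\|\beta\|+\|f\|)$. After substitution, the second equation is a contraction in $\beta$ with ratio at most $6sr^{-n}\le1/2$. The bounds follow from the same estimates. $\square$

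**Proposition 5.3.** *There are $n$ with $r^n\ge12s$, a number $\gamma>0$, and reals $c_*,\mu_0,\dots,\mu_L$, all depending only on $r$, such that for every $\omega\in\Omega$ system (5) has a symmetric solution $a$ with the following properties at all times.*

1. *The maxima are attained at $\ell_k(i,j)$ and $\theta(l)$, and exceed every other term by at least $\gamma$.*
2. *$(2\omega_k-1)\big(a_{00}(k)+\chi_0(k)-c_*\big)\ge\gamma$.*
3. *$a_{ii}+a_{jj}-2a_{ij}\ge\gamma$ for $i\ne j$.*

*The solution is bounded uniformly in $\omega$, and shifting $\omega$ shifts $a$.*

*Proof.* All error terms and margins below are uniform in $k$ and $\omega$.

**Step 1: the oscillating part.** Put $t_1=r^{-n}$ and $\tau=(2-1/r)t_1$, so that $t_1<\tau$. Solve (6) with $g=1$ and $f(k)=-\tau(1-\omega_k)$, and put $h=\alpha-\sigma\alpha$.

As $n\to\infty$, Lemma 5.2 gives $\beta=1+o(1)$. Since $\omega_k=1$ forces $\omega_{k+1}=0$, the first equation of (6) gives these values, up to $o(1)$:

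| $(\omega_k,\omega_{k+1})$ | $\alpha(k)$ | $h(k)$ |
|---|---|---|
| $(0,0)$ | $1/r$ | $(r-1)/r^2$ |
| $(0,1)$ | $1/r$ | $(r-1)/r^3$ |
| $(1,0)$ | $1-1/r+1/r^2$ | $(r-1)/r$ |

The limiting value of $\alpha+h-1$ is $(1-1/r)^2$ in the last row and at most $-(1-1/r)^2$ in the others. Choose $h_*$ strictly between $(r-1)/r^2$ and $(r-1)/r$. We can then fix $n$ so large that
$$
0<h<\alpha<\beta,\qquad (2\omega-1)(\alpha+h+\tau-\beta)>0,\qquad (2\omega-1)(h-h_*)>0, \tag{7}
$$
each inequality holding with a positive margin.

**Step 2: definition of the orbit.** Let $H$ be large. Put $t_j=H^{j-1}$ for $2\le j\le L-1$, and $D_j=t_j+\dots+t_{L-1}$ for $1\le j\le L$, so that $D_L=0$. Define
$$
a_{00}=a_{01}=D_2-\alpha,\qquad a_{02}=D_2-\beta,
$$
$$
a_{jj}=D_j\quad(j\ge1),\qquad a_{j-1,j}=D_j\quad(j\ge2),\qquad \chi_l=(\sigma-2)a_{ll}.
$$
Thus $\chi_l=(1/r-2)D_l$ for $l\ge1$, and $\chi_0=(1/r-2)D_2+\alpha+h$. Define the remaining entries, by induction on $j$, through
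$$
\sigma a_{ij}=a_{i,j-1}+D_j+\chi_{j-1}\qquad(j\ge3,\ i\le j-2). \tag{8}
$$

For every pair $i\le j$ we now have $\sigma a_{ij}=a_{il}+a_{lj}+\chi_l$ at $l=\ell_k(i,j)$. On the diagonal this is the definition of $\chi$. For adjacent indices it follows from $a_{01}=a_{00}$ and $a_{j-1,j}=a_{jj}$. For $(0,2)$ it is the first equation of (6), and otherwise it is (8).

Put $\mu_L=0$ and, in decreasing order of $l<L$,
$$
\mu_l=\mu_{\theta(l)}+a_{l,\theta(l)}+\chi_l. \tag{9}
$$
Equation (9) also holds for $l=L$. We must check that the $\mu_l$ do not depend on $k$ or $\omega$. This is clear for $l\ge1$. For $l=0$, iterating (8) gives $\sigma^na_{0,L-1}=-\beta+\text{const}$. The second equation of (6) gives $\sigma^n\chi_0=\beta+\text{const}$. Both constants are independent of $\omega$, so $a_{0,L-1}+\chi_0$ is a constant independent of $\omega$.

It remains to show that the selected terms are strict maxima. Write $q_l=a_{il}+a_{lj}+\chi_l$.

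**Step 3: indices $i,j,l\le2$.** The exact values of $q_l-D_2/r$ are:

| $(i,j)$ | $l=0$ | $l=1$ | $l=2$ |
|---|---|---|---|
| $(0,0)$ | $h-\alpha$ | $-2\alpha-\tau$ | $-2\beta$ |
| $(0,1)$ | $h-\alpha$ | $t_1-\tau-\alpha$ | $-\beta$ |
| $(0,2)$ | $h-\beta$ | $-\alpha-\tau$ | $-\beta$ |
| $(1,1)$ | $h-\alpha$ | $t_1/r$ | $0$ |
| $(1,2)$ | $h-\beta$ | $t_1-\tau$ | $0$ |
| $(2,2)$ | $\alpha+h-2\beta$ | $-\tau$ | $0$ |

By (7), the row maxima occur at $l=0,\,0,\,1-\omega_k,\,1,\,2,\,2$, respectively, each with a positive margin.

**Step 4: the other terms of the first maximum.** Let $H\to\infty$ with $n$ fixed. For $j\ge3$ and $T=t_{j-1}$, we claim that
$$
a_{il}=D_j+T+o(T)\quad(i,l<j),\qquad a_{ij}=D_j-(r-1)T+o(T)\quad(i\le j-2). \tag{10}
$$
The first estimate holds for $j=3$, because those entries equal $D_2+O(1)$. For any $j$, it implies $\chi_l=(1/r-2)(D_j+T)+o(T)$ for $l<j$, and then (8) gives the second estimate. All entries with indices at most $j$ are therefore $D_j+O(t_{j-1})$. This gives the first estimate for $j+1$ and proves the claim.

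For $j\ge3$ and $l\le j$, the limits of $(q_l-D_j/r)/T$ are:

| pair | $l=j$ | $l=j-1$ | $l\le j-2$ |
|---|---|---|---|
| $(j,j)$ | $0$ | $1/r-2$ | $1/r-2r$ |
| $(j-1,j)$ | $0$ | $1/r-1$ | $1/r-r$ |
| $(i,j)$, $i\le j-2$ | $1-r$ | $1/r-1$ | $1/r-r$ |

Since $r>1$, the selected term is the unique largest in each row.

The only remaining case is $l>j$ with $l\ge3$. Here (10) gives $a_{il},a_{jl}\le D_l$, so $q_l\le D_l/r$. The selected term equals $\sigma a_{ij}=(D_l+t_{l-1})/r+o(t_{l-1})$, which is larger.

**Step 5: the second maximum.** Put $T=t_{L-1}$. By (9) and (10),
$$
\mu_{L-1}=(1/r-2)T,\qquad \mu_l=(2/r-3)T+o(T)\quad(l\le L-2).
$$
The limits of $(a_{lj}+\mu_j)/T$ are:

| | $j=L$ | $j=L-1$ | $j\le L-2$ |
|---|---|---|---|
| $l=L$ | $0$ | $1/r-2$ | $2/r-r-2$ |
| $l=L-1$ | $0$ | $1/r-1$ | $2/r-2$ |
| $l\le L-2$ | $1-r$ | $1/r-1$ | $2/r-2$ |

The unique maximum of each row is at $\theta(l)$. Fixing $H$ large proves (5) and property 1.

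Since $a_{00}+\chi_0=(1/r-1)D_2+h$, property 2 follows from (7) with $c_*=(1/r-1)D_2+h_*$.

For property 3, the pairs $(0,1)$, $(0,2)$ and $(1,2)$ give $\alpha+t_1$, $2\beta-\alpha$ and $t_1$. A pair $i<j$ with $j\ge3$ gives at least $t_{j-1}+o(t_{j-1})$. Finally, the statement about shifts follows from uniqueness in Lemma 5.2. $\square$

### 5.3 From Zero Temperature to Finite Graphs

For a bounded sequence $\xi$ of symmetric matrices, put $\psi_l=\xi_{l,\theta(l)}$ and define
$$
(\mathcal L_\omega\xi)_{ij}(k)=(\sigma\xi_{ij}-\xi_{il}-\xi_{lj}+\psi_l)(k),\qquad l=\ell_k(i,j).
$$
This is the linearization of (5) along the orbit just constructed.

**Lemma 5.4.** *The operator $\mathcal L_\omega$ is invertible, and $\|\mathcal L_\omega^{-1}\|$ is bounded uniformly in $\omega$.*

*Proof.* We solve $\mathcal L_\omega\xi=f$ by elimination. Equation $(L,L)$ reads $(\sigma-1)\xi_{LL}=f_{LL}$ and determines $\xi_{LL}$. Then, for $i=L-1,\dots,1$, proceed as follows.

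- Subtract equation $(i+1,i+1)$ from equation $(i,i+1)$. This gives $(\sigma-1)(\xi_{i,i+1}-\xi_{i+1,i+1})=f_{i,i+1}-f_{i+1,i+1}$ and determines $\xi_{i,i+1}$.
- For $j=i+2,\dots,L$, the equation $\sigma\xi_{ij}=\xi_{i,j-1}+\xi_{j-1,j}-\psi_{j-1}+f_{ij}$ determines $\xi_{ij}$.
- Since $\theta(i)>i$, the sequence $\psi_i$ is now known. The equation $(\sigma-2)\xi_{ii}=f_{ii}-\psi_i$ determines $\xi_{ii}$.

For row $0$, write $\equiv$ for equality up to a known bounded linear function of $f$. Subtracting equation $(0,0)$ from equation $(0,1)$ gives $\xi_{01}\equiv\xi_{00}$. The equations with $j\ge3$ give $\sigma\xi_{0j}\equiv\xi_{0,j-1}$. They express these entries in terms of $\xi_{02}$, and in particular $\sigma^n\psi_0\equiv\xi_{02}$.

Equation $(0,0)$ says $\psi_0\equiv(2-\sigma)\xi_{00}$, or equivalently
$$
\xi_{02}\equiv\sigma^n(2-\sigma)\xi_{00}.
$$
Equation $(0,2)$ then becomes $\xi_{00}\equiv\sigma\xi_{02}$ when $\omega_k=0$, and $\xi_{00}\equiv\xi_{02}-\sigma\xi_{02}+\sigma\xi_{00}$ when $\omega_k=1$.

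These last two equations form system (6) for $(\xi_{00},\xi_{02})$, which Lemma 5.2 solves uniquely. Every elimination step is reversible and has a norm bound independent of $\omega$. $\square$

Add a common constant to the $\mu_l$ to make them positive. This leaves (5) unchanged. Set $m_l=\lceil e^{N\mu_l}\rceil$, so that $\log m_l-N\mu_l\to0$ as $N\to\infty$.

**Proposition 5.5.** *For all large $N$ and every $\omega\in\Omega$, system (4) has a unique solution with $\|X-Na\|\le1$. Shifting $\omega$ shifts $X$.*

*Proof.* Suppose that $z_l$ exceeds all other coordinates of $z\in\mathbb R^{L+1}$ by at least $B$. Then the remainder $\log\sum_je^{z_j}-z_l$ and the $\ell^1$ norm of its gradient are both at most $2Le^{-B}$.

Write $X=Na+\xi$ with $\|\xi\|\le1$. By property 1 of Proposition 5.3, this estimate applies to $P_l$ with $B=N\gamma-O(1)$. Hence
$$
\log m_l-P_l=N\chi_l-\psi_l+o(1),
$$
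and the error has Lipschitz constant $o(1)$ in $\xi$. The same estimate now applies to the first sum in (4). The terms of order $N$ cancel by (5), so (4) is equivalent to
$$
\mathcal L_\omega\xi=E_N(\xi).
$$
On the unit ball, both the norm and the Lipschitz constant of $E_N$ tend to zero, uniformly in $\omega$. By Lemma 5.4, $\mathcal L_\omega^{-1}E_N$ is a contraction of that ball for large $N$. Its unique fixed point gives $X$, and uniqueness gives the statement about shifts. $\square$

*Proof of Theorem 5.1.* Take $X$ from Proposition 5.5, and let $W_k$ be the corresponding weights on $C_0\cup\dots\cup C_L$. They solve (1), their logarithms are uniformly bounded, and they are $p$-periodic whenever $\omega$ is.

By property 3, rescaling the matrix $(e^{X_{ij}(k)})_{i,j}$ symmetrically to have unit diagonal leaves off-diagonal entries $O(e^{-N\gamma/2})$. For large $N$ this matrix is positive definite. Duplicating its rows and columns shows that $W_k$ is positive semidefinite.

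Fix $x\in C_0$. Then
$$
M_k(x,C_0)=m_0e^{X_{00}(k)-P_0(k)}=\exp\big(N(a_{00}(k)+\chi_0(k))+O(1)\big).
$$
Put $b=e^{Nc_*}$ and fix $N$ large. By property 2, this probability is at least $2b$ when $\omega_k=1$ and at most $b/2$ when $\omega_k=0$. This already disproves the conjecture.

To amplify the oscillation, replace $W_k$ by its $Q$-th Kronecker power. This again solves (1), and its row normalization is $M_k^{\otimes Q}$. Let $v=(x,\dots,x)$, and let $U$ be the set of tuples with at least $bQ$ coordinates in $C_0$. Hoeffding's inequality gives
$$
|M_k^{\otimes Q}(v,U)-\omega_k|\le e^{-Qb^2/2}\le\varepsilon
$$
for large $Q$. Since $\varepsilon<1/2$, the matrix at time $k$ determines $\omega_k$. For periodic $\omega$, the least periods therefore agree. $\square$

### 5.4 The Entropy Bound

**Corollary 5.6.** *For every $r>1$, MCL has a compact invariant set of positive reversible kernels that contains cycles of every length and has topological entropy at least $\log\frac{1+\sqrt5}{2}$.*

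*Proof.* Take the closure of the orbits in Theorem 5.1. The uniform bounds on the weights keep all its members positive and reversible. The set $\Omega$ contains sequences of every least period. Distinct words of length $K$ give orbits whose values $M_k(v,U)$ differ by at least $1-2\varepsilon$ at some $k<K$. The number of such words is a Fibonacci number. $\square$

**Corollary 5.7.** *On the vertex set of Theorem 5.1, for every $\omega\in\Omega$ and $K\ge1$, there are symmetric integer weights with $O(K)$ bits such that $|M_k(v,U)-\omega_k|\le2\varepsilon$ for all $k\le K$.*

*Proof.* In logarithmic coordinates, recursion (1) is $3r$-Lipschitz in the supremum norm. Multiply $W_0$ by $C(3r)^K$, which changes no $M_k$, and round its entries. Up to time $K$, the log-weights change by $O(1/C)$. Take $C$ large. $\square$

## 6 Conclusion

Symmetry of the input does not force MCL to converge, for any inflation exponent $r>1$. It does not force periodicity either, even asymptotically. Detailed balance holds at every round, but the potential changes through the partition function, and a delay in that change sustains cycles and chaos. For integer $r$, some movement of the potential is necessary for nonconvergence.

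Our nonconvergent examples are large and use finely tuned real weights. We have not decided whether MCL converges for Lebesgue-almost every symmetric input, or for every unweighted graph.
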